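# Removing degree bounds under node privacy: Additive costs and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-private algorithms are often designed for graphs of bounded degree and then converted into algorithms that are private on all graphs. The general extension theorem of Borgs et al. doubles the privacy parameter $\epsilon$. The polynomial-time conversion that Marchis et al. use for stochastic block models multiplies it by $\log n$ and gives up pure privacy. Since consistent community estimation requires $\epsilon\to\infty$, we ask whether the loss has to grow with $\epsilon$ at all. We show that it does not. If the converted algorithm may abstain with probability $e^{-\epsilon}$ on bounded-degree inputs, the loss is an additive constant, independent of $\epsilon$ and $n$, and we characterize the optimal constant exactly. For accuracy up to degree $D$, it equals $\log(D+2)$ when the original algorithm is private up to degree $D$. It tends to $\log(4/3)$ as $D\to\infty$ when the original algorithm is private up to degree $2D$. We also give a linear-time black-box conversion that adds $O(\log n)$ to $\epsilon$ and leaves $\delta$ unchanged. Using Ruzsa–Szemerédi graphs, we prove that black-box conversions cannot guarantee an additive loss of $o(\log n)$ under pure privacy.

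## 1 Introduction

Differential privacy [8] limits how much the distribution of an estimator can depend on one individual. For network data, node privacy protects all the edges at one vertex. A vertex can have $n-1$ edges, although in most network models it has far fewer. It is therefore common to work in two steps. One first builds an algorithm that is private under the promise that all degrees are small, and then removes the promise.

Marchis, D'souza, Flídr and Loh [20] follow this plan for community estimation in stochastic block models (SBMs). They prove that consistency forces $\epsilon\to\infty$, and they observe that tools developed for constant $\epsilon$ behave poorly in this regime. Their conversion multiplies $\epsilon$ by a factor of order $\log n$. Even the factor 2 in the extension theorem of [5] now matters, since it replaces an error bound of the form $e^{-c\epsilon}$ by its square root.

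This suggests a question that does not arise for constant $\epsilon$, and that we have not seen asked: *when $\epsilon$ is large, must the cost of removing a degree bound grow with $\epsilon$?*

### 1.1 Main contributions

First, we show that the cost is bounded, and we determine it. Suppose an algorithm is $\epsilon$-private on graphs of maximum degree at most $D'$, and we wish to preserve its behavior on graphs of maximum degree at most $D\le D'$. We define a combinatorial quantity $\kappa(D,D')$ and construct a pure $(\epsilon+\kappa(D,D'))$-private extension (Theorem 1). No smaller additive constant is possible, even if any fixed total variation error below 1 is allowed (Theorem 4).

Second, we evaluate this quantity (Theorem 2). We have $\kappa(D,D)=\log(D+2)$ and
$$
\kappa(D,D')\longrightarrow-\log\Big(1-\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}\Big)\qquad\text{as }D\to\infty,\quad D'/D\to1+\gamma .
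$$
For the pair $(D,2D)$ used in [20], removing the promise therefore multiplies the worst-case likelihood ratio by $4/3+o(1)$.

Third, we study conversions that use the original algorithm only by running it. A simple linear-time procedure adds $O(\log n)$ to the privacy parameter (Theorem 3). Under pure privacy, every such conversion must add about $\epsilon/4$ for $\epsilon$ up to about $\log n$ (Theorem 5). The extensions of Theorem 1 thus cannot be obtained by black-box methods.

| Conversion | Privacy on all graphs | Use of the original algorithm |
|---|---|---|
| Borgs et al. [5] | $2\epsilon$ | All output probabilities |
| Marchis et al. [20] | $(O(1+\epsilon\log n),\,1/\mathrm{poly}(n))$ | One call, after a linear program |
| Corollary 1 | $\epsilon+\log(4/3)+o(1)$ as $D\to\infty$ | All output probabilities |
| Theorem 3 | $\epsilon+O(\log n)$ | One call, after linear-time work |

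*Table 1: Conversions of an algorithm that is $\epsilon$-private up to degree $2D$. On graphs of degree at most $D$, the last two abstain or alter the input with probability at most $e^{-\epsilon}$ and $1/\mathrm{poly}(n)$, respectively.*

### 1.2 Related work

The closest result is that of Borgs, Chayes, Smith and Zadik [5], who extend any $\epsilon$-private algorithm from any subset of a metric space at level $2\epsilon$. They apply a McShane envelope [24] to the output densities and then normalize, and normalization costs the second $\epsilon$. We use the opposite envelope and show by a covering argument that it needs no normalization.

Degree truncation for node privacy goes back to [4, 16], and efficient Lipschitz extensions of particular statistics appear in [4, 16, 25]. The reductions in [14, 15, 20] combine truncation with a private test or a private sensitivity bound, and they give approximate privacy. Aden-Ali, Sealfon, Smith, Steinke and Ullman [1] recently introduced node-stable projections to address the blow-up in node distance caused by testing and then projecting. A projection followed by a call to the original algorithm is a black-box conversion. Hence, by Theorem 5, no projection can give the pure privacy guarantee of Corollary 1.

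For SBMs specifically, Klopp and Zadik [18] study recovery with $\epsilon\asymp\log n$. Marchis, Klopp, Loh and Zadik [21] attain this order with an algorithm that runs in polynomial time with high probability. Our results concern the conversion step for arbitrary algorithms.

Our proofs borrow several ideas. The basic covering bound uses randomized branching from parameterized algorithms [6]. The sharp bound uses a short random "fingerprint," as in the container method [3, 17, 27]. Theorem 4 is a packing argument in the style of [11]. Algorithm 1 is related to propose-test-release [7] and to methods that evaluate a black box on large subsets of the data [19]. Theorem 5 uses the Ruzsa–Szemerédi graphs [26] constructed in [9, 10].

### 1.3 Organization

Section 2 fixes the definitions. Section 3 presents the additive extension theorem, and Section 4 the linear-time conversion. Section 5 contains the lower bounds, and Section 6 lists open questions. All proofs are in the appendices.

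### 1.4 Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. We identify a graph with its edge set and write $N(v)$ for the neighborhood of $v$. For a randomized algorithm $\mathcal A$, we write $\mathcal A_G$ for its output distribution on input $G$.

## 2 Background and problem setup

### 2.1 Graphs

Let $\mathcal G_n$ be the set of graphs on $[n]$, and let $\mathcal G_{n,D}$ be those of maximum degree at most $D$. We assume $1\le D\le D'$ throughout. For $S\subseteq[n]$, let $G-S\in\mathcal G_n$ be obtained by *isolating* $S$, that is, by removing every edge that meets $S$. The node distance is
$$\operatorname{dist}(G,H)=\min\{|S|:G-S=H-S\}.$$
It counts the vertices that must be rewired to turn $G$ into $H$.

### 2.2 Differential privacy

An algorithm on $\mathcal G_n$ is *$(\epsilon,\delta)$-node DP* if $\mathcal A_G(E)\le e^\epsilon\mathcal A_{G'}(E)+\delta$ for all events $E$ and all $G,G'$ at distance 1. We omit $\delta$ when it is zero. As in [20], an algorithm is *$(\epsilon,\delta)_D$-node DP* if this inequality is required only for $G,G'\in\mathcal G_{n,D}$. We also use the restricted notion of [5].

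**Definition 1.** An algorithm is *$\epsilon$-private on* $\mathcal H\subseteq\mathcal G_n$ if $\mathcal A_H(E)\le e^{\epsilon\operatorname{dist}(H,H')}\mathcal A_{H'}(E)$ for all $H,H'\in\mathcal H$ and all events $E$.

On $\mathcal G_n$, this is equivalent to $\epsilon$-node DP. On $\mathcal G_{n,D}$, it is formally stronger than $(\epsilon,0)_D$-node DP, because a shortest path between two graphs may leave the class. Lemma 1 below relates the two notions.

**Definition 2.** An algorithm $\mathcal B$ on $\mathcal G_n$, which may output an additional symbol $\perp$, is an *$\eta$-extension of $\mathcal A$ from $\mathcal H$* if $\mathcal B_H$ and $\mathcal A_H$ are within total variation distance $\eta$ for every $H\in\mathcal H$.

As in [5, 20], we require no accuracy outside $\mathcal H$.

## 3 Extensions with additive cost

### 3.1 Extensions from covers

Fix nonempty classes $\mathcal H\subseteq\mathcal H'\subseteq\mathcal G_n$. We want accuracy on $\mathcal H$, and we are given privacy on $\mathcal H'$.

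**Definition 3.** Let $G\in\mathcal G_n$. A graph $H'$ *fits* a set $S$ if $H'-S=G-S$. The set $S$ is a *repair* of $G$ if some graph in $\mathcal H$ fits it. For $\Delta\ge0$, a *$\Delta$-cover* of $G$ is a random graph $H'\in\mathcal H'$ such that
$$
\mathbb P(H'\text{ fits }S)\ge e^{-\Delta|S|}\qquad\text{for every repair }S .
$$

A cover brings $G$ into $\mathcal H'$ without knowing which vertices are at fault. For every possible faulty set, it has a reasonable chance of changing only edges at that set. The following result is proved in Appendix B.1.

**Theorem 1.** *Suppose every graph in $\mathcal G_n$ has a $\Delta$-cover, and let $\mathcal A$ be $\epsilon$-private on $\mathcal H'$. Then there is an $(\epsilon+\Delta)$-node DP algorithm which, on any input $H\in\mathcal H$, outputs $\perp$ with probability $e^{-\epsilon-\Delta}$ and otherwise outputs a draw from $\mathcal A_H$.*

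This already gives an additive bound for every promise, which improves on $2\epsilon$ when $\epsilon>\log n$. The proof is in Appendix B.2.

**Proposition 1.** *For every nonempty $\mathcal H=\mathcal H'\subseteq\mathcal G_n$, every graph has a $(\log n)$-cover.*

### 3.2 Bounded-degree graphs

Now take $\mathcal H=\mathcal G_{n,D}$ and $\mathcal H'=\mathcal G_{n,D'}$. Then $S$ is a repair exactly when $G-S\in\mathcal G_{n,D}$.

**Definition 4.** The *covering exponent* $\kappa(D,D')$ is the least $\Delta$ such that every graph, on any number of vertices, has a $\Delta$-cover.

The minimum is attained, because for each graph the admissible values of $\Delta$ form a closed half-line. For $\gamma>0$, put
$$
\beta(\gamma)=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}=\max_{0\le x\le1}x^\gamma(1-x),\qquad\varphi(\gamma)=-\log(1-\beta(\gamma)).
$$
The next result is proved in Appendix B.3.

**Theorem 2.**

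*(a) We have $\kappa(D,D')\le\log\big(1+\frac{D'+1}{D'-D+1}\big)$. In particular, $\kappa(D,2D)<\log3$.*

*(b) We have $\kappa(D,D)=\log(D+2)$.*

*(c) If $D\to\infty$ and $D'/D\to1+\gamma_0$ with $\gamma_0>0$, then $\kappa(D,D')\to\varphi(\gamma_0)$.*

Part (a) comes from repairing one overloaded vertex at a time. For part (c), the cover guesses a small set of overloaded vertices that the repair leaves in place, and thins their neighborhoods at random. The guess involves only $O(|S|/D)$ vertices, so its cost is negligible.

### 3.3 Consequences for community estimation

To work under the exact hypothesis of [20], we need shortest paths with small degrees. The next two results are proved in Appendix B.4.

**Lemma 1.** *Any $H,H'\in\mathcal G_{n,D'}$ are joined by $\operatorname{dist}(H,H')$ single-vertex rewirings along which all degrees are at most $\min\{2D',\,D'+2\sqrt{D'\log(7D')}\}$.*

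**Corollary 1.** *There is a sequence $\Delta_D\to\log(4/3)$ such that, for all $n$, $D$ and $\epsilon$, every $(\epsilon,0)_{2D}$-node DP algorithm has an $(\epsilon+\Delta_D)$-node DP $e^{-\epsilon}$-extension from $\mathcal G_{n,D}$.*

**Remark 1.** Consider an SBM and a loss with values in $[0,1]$. Let $R(\epsilon)$ be the minimax risk under $\epsilon$-node DP, and let $R_D(\epsilon)$ be the minimax risk under $(\epsilon,0)_{2D}$-node DP. If $\mathbb P(G\notin\mathcal G_{n,D})\le p$ for every community assignment, then
$$
R_D(\epsilon)\le R(\epsilon),\qquad R(\epsilon+\Delta_D)\le R_D(\epsilon)+e^{-\epsilon}+p .
$$
Up to the last two terms, assuming bounded degree changes the required privacy budget by at most an absolute constant.

## 4 A linear-time conversion

The extension in Theorem 1 is not efficient in general. If we are willing to add $\log n$ to the budget, however, random deletion can replace the truncation step.

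> **Algorithm 1: Delete and test**
>
> Input: a graph $G$, a degree bound $D$, an algorithm $\mathcal A$, and $\eta\in(0,1)$. Set $\lambda=\eta/(n+1)$.
>
> 1. With probability $\lambda$, return $\perp$.
> 2. Form $U\subseteq[n]$ by including each vertex independently with probability $\lambda$.
> 3. If $G-U\in\mathcal G_{n,D}$, return $\mathcal A(G-U)$. Otherwise return $\perp$.

The following result is proved in Appendix C.

**Theorem 3.** *Suppose $\mathcal A_H(E)\le e^\epsilon\mathcal A_{H-\{v\}}(E)+\delta$ for all $H\in\mathcal G_{n,D}$, all $v$ and all $E$. This holds in particular if $\mathcal A$ is $(\epsilon,\delta)_D$-node DP. Then Algorithm 1 is an $\eta$-extension of $\mathcal A$ from $\mathcal G_{n,D}$, and it is*
$$\Big(\epsilon+\log\frac{n+1}{\eta},\ \delta\Big)\text{-node DP}.$$

**Remark 2.** The proof uses only that the class is closed under isolating vertices. It therefore applies to every such class, including bounded-degree graphs with unbounded real weights. It does not use group privacy, so it avoids the condition $\delta<e^{-2\epsilon}$ of [20, Theorem 2].

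**Remark 3.** Consider the SBM of [20], with degree parameter $d$, and let $D=\lceil3d\rceil$. The edge-flipping estimator of [12], run with edge parameter $\log n$, has misclassification rate $O(1/d)$ with probability $1-1/n$ (see [20, Section 3.1]). It satisfies the hypothesis of Theorem 3 with $\epsilon=D\log n$ and $\delta=0$. Taking $\eta=1/n$ gives the same rate under pure node privacy with budget $(D+3)\log n$. In comparison, [20, Theorem 4] uses approximate privacy and a budget of order $D\log^2n$. The estimator of [21], which is specific to SBMs, needs a smaller budget than either.

## 5 Lower bounds

### 5.1 Arbitrary extensions

We first show that the covering exponent is the optimal additive cost. The proof is in Appendix D.1.

**Theorem 4.** *Fix $D\le D'$, $0\le\Delta<\kappa(D,D')$ and $\eta<1$. There is a constant $C_0$ such that, whenever $C_0\le\epsilon\le D\log n-C_0$, some algorithm that is $\epsilon$-private on $\mathcal G_{n,D'}$ has no $(\epsilon+\Delta)$-node DP $\eta$-extension from $\mathcal G_{n,D}$.*

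In particular, the limit $\log(4/3)$ in Corollary 1 cannot be lowered. The next result, proved in Appendix D.2, shows that some error on $\mathcal G_{n,D}$ must also be allowed.

**Proposition 2.** *Let $D\ge3$, $n\ge D+2$ and $\epsilon>\log2$. There is an algorithm, $\epsilon$-private on $\mathcal G_{n,D}$, such that every $\epsilon'$-node DP $\eta$-extension of it from $\mathcal G_{n,D}$ satisfies*
$$e^{-\epsilon'}\le7e^{-2\epsilon}+(D+3)\eta .$$

Thus exact extensions need $\epsilon'\ge2\epsilon-\log7$. For fixed $D=D'$, the abstention probability in Theorem 1 has the optimal order as $\epsilon\to\infty$.

### 5.2 Black-box conversions

A *black-box conversion* knows $n,D,D'$ and $\epsilon$. It receives a graph $G$ and access to an algorithm $\mathcal A$ with output set $[M]$. It may request independent runs of $\mathcal A$ on adaptively chosen graphs in $\mathcal G_{n,D'}$. Its computation is unrestricted. The number of calls may depend arbitrarily on $n$, provided that it is $M^{o(1)}$ as $M\to\infty$. This includes every conversion whose running time is polynomial in $n$ and the output length.

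We say that the conversion *achieves $\epsilon'$* if it produces an $\epsilon'$-node DP $\frac14$-extension from $\mathcal G_{n,D}$ whenever $\mathcal A$ is $\epsilon$-private on $\mathcal G_{n,D'}$. The following result is proved in Appendix D.3.

**Theorem 5.** *For every $\zeta\in(0,1/4)$, there is $c>0$ such that the following holds for all large $n$. Suppose $1\le D\le D'\le n^{c/\log\log n}$ and $1\le\epsilon\le(1-\zeta)\log n$. Then every black-box conversion that achieves $\epsilon'$ has*
$$\epsilon'\ge\Big(\frac54-\zeta\Big)\epsilon .$$

**Remark 4.** In this range of degrees, an additive guarantee that is valid for all $\epsilon$ must be at least $(\frac14-o(1))\log n$ when $D'=n^{o(1/\log\log n)}$. Theorem 3 gives $\log n+O(1)$. The lower bound holds even if accuracy is required only on matchings.

## 6 Discussion

For large $\epsilon$, the cost of removing a degree bound is additive. It is a constant when the output probabilities of the original algorithm can be used, and its worst-case order is $\log n$ when the algorithm can only be run.

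Several questions remain. Theorem 5 leaves a factor of 4 in the black-box cost, and it does not cover polynomial degrees or $\epsilon\gg\log n$. We do not have a formula for $\kappa(D,D')$ at finite $D<D'$. Finally, Theorem 1 is useful only when $e^{-\epsilon-\Delta}$ is an acceptable abstention probability, and it is not efficient in general. It would be interesting to find natural mechanisms for which its extension can be sampled in polynomial time.

## Appendix A: Auxiliary results

Besides Chernoff bounds and linear programming duality, we use the following facts.

**(F1) LYM inequality [2].** An antichain $\mathcal F$ of subsets of $[n]$ satisfies $\sum_{S\in\mathcal F}\binom n{|S|}^{-1}\le1$.

**(F2) Harris's inequality [2].** Decreasing events $E_i$ determined by independent bits satisfy $\mathbb P(\bigcap_iE_i)\ge\prod_i\mathbb P(E_i)$.

**(F3) Local lemma [2].** Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $b$ events, itself included. If $epb\le1$, then with positive probability none occurs.

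**(F4) DKW inequality [22].** The empirical distribution function $F$ of $a$ independent uniform variables on $[0,1]$ satisfies $\mathbb P(a\sup_{t\in[0,1]}|F(t)-t|>x)\le2e^{-2x^2/a}$.

**(F5) Lower tails [23].** If $X=\sum_iX_i$ has independent nonnegative summands, then $\mathbb P(X\le\mathbb EX-x)\le\exp\big(-x^2/(2\sum_i\mathbb EX_i^2)\big)$ for $x>0$.

**(F6) Sampling without replacement [13].** Let $T$ be a uniformly random subset containing a fraction $p$ of a finite set, and let $X$ be a fixed subset. Then $\mathbb Ee^{t|T\cap X|}\le(1+p(e^t-1))^{|X|}$.

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

Let $\epsilon'=\epsilon+\Delta$. Let $a_H$ be the density of $\mathcal A_H$ with respect to $\sum_{H'\in\mathcal H'}\mathcal A_{H'}$. After discarding a null set, we have $a_H\le e^{\epsilon\operatorname{dist}(H,H')}a_{H'}$ pointwise for all $H,H'\in\mathcal H'$. Define
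$$
b_G=\max_{H\in\mathcal H}e^{-\epsilon'\operatorname{dist}(G,H)}a_H .
$$
By the triangle inequality, $b_G\le e^{\epsilon'}b_{G'}$ when $\operatorname{dist}(G,G')=1$. Since $\epsilon'\ge\epsilon$, we also have $b_H=a_H$ for $H\in\mathcal H$.

We claim that $\int b_G\le1$. Let $H'$ be a $\Delta$-cover of $G$. Given $H\in\mathcal H$, choose $S$ with $G-S=H-S$ and $|S|=\operatorname{dist}(G,H)$. Then $S$ is a repair, and $\operatorname{dist}(H,H')\le|S|$ whenever $H'$ fits $S$. Hence, pointwise,
$$
\mathbb E\,a_{H'}\ge e^{-\Delta|S|}e^{-\epsilon|S|}a_H=e^{-\epsilon'\operatorname{dist}(G,H)}a_H .
$$
Maximizing over $H$ gives $b_G\le\mathbb E\,a_{H'}$. The right side integrates to 1, which proves the claim.

Let $\mathcal B_G$ have density $(1-e^{-\epsilon'})b_G$, with the remaining mass on $\perp$. That mass always lies in $[e^{-\epsilon'},1]$, so it also changes by a factor of at most $e^{\epsilon'}$. Thus $\mathcal B$ is $\epsilon'$-node DP, and it has the stated form on $\mathcal H$. ∎

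### B.2 Proof of Proposition 1

The inclusion-minimal repairs form an antichain. By (F1), they satisfy $\sum_Sn^{-|S|}\le1$. For each such $S$, put mass $n^{-|S|}$ on a graph in $\mathcal H$ that fits $S$, and distribute the remaining mass arbitrarily in $\mathcal H$. Every repair contains a minimal one, and a graph that fits $S$ also fits every superset of $S$. ∎

### B.3 Proof of Theorem 2

We use the following induction step.

**Lemma 2.** *Let $U$ be a random vertex set such that, for each repair $S$ of $G$, there is $j$ with $\mathbb P(U\subseteq S,\ |U|=j)\ge e^{-\Delta j}$. If every possible $G-U$ has a $\Delta$-cover, then so does $G$.*

*Proof.* Draw $U$, and then draw $H'$ from a $\Delta$-cover of $G-U$. If $U\subseteq S$, then $S\setminus U$ is a repair of $G-U$. A graph that fits $S\setminus U$ for $G-U$ fits $S$ for $G$. So $H'$ fits $S$ with probability at least $e^{-\Delta j}e^{-\Delta(|S|-j)}$. ∎

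**Part (a).** We induct on the number of edges. If $G\in\mathcal G_{n,D'}$, take $H'=G$. Otherwise, fix a vertex $u$ of degree greater than $D'$, and fix $D'+1$ of its neighbors. Put $k=D'-D+1$. Let $U$ consist of one vertex, chosen with weight $k$ for $u$ and weight 1 for each fixed neighbor.

A repair contains either $u$ or at least $k$ of these neighbors. It therefore contains $U$ with probability at least $k/(k+D'+1)$, and Lemma 2 applies.

**Part (b).** The upper bound is part (a). For the lower bound, take the complete graph on $D+2$ vertices, in which every singleton is a repair. A graph that fits both $\{i\}$ and $\{j\}$ contains every edge other than $ij$, so any third vertex has degree $D+1$. The $D+2$ fitting events are thus disjoint, which forces $(D+2)e^{-\kappa(D,D)}\le1$.

**Part (c), lower bound.** Write $\beta=\beta(\gamma_0)$, and take a star with $t=\lceil D/\beta\rceil$ leaves. Every set of $t-D$ leaves is a repair. A graph of maximum degree at most $D'$ fits at most $\binom{D'}D$ of these $\binom tD$ sets. Therefore
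$$
(t-D)\,\kappa(D,D')\ge\log\binom tD-\log\binom{D'}D .
$$
By Stirling's formula,
$$
\log\binom tD=D\log\frac1\beta+(t-D)\varphi(\gamma_0)+o(D),\qquad\log\binom{D'}D=D\log\frac1\beta+o(D).
$$
Hence $\kappa(D,D')\ge\varphi(\gamma_0)-o(1)$.

**Part (c), upper bound.** Fix $0<\gamma<\gamma_1<\gamma_0$ and $\tau>0$. Put $\Delta=\varphi(\gamma)+2\tau$ and $K=D'-D$. We show that every graph has a $\Delta$-cover once $D$ is large. The result then follows by letting $\gamma\uparrow\gamma_0$ and $\tau\downarrow0$. All estimates below are uniform over the graph and the repair.

*Step 1: Reduction to maximum degree $D^2$.* Suppose $u$ has degree greater than $D^2$. With probability $1-1/D$, let $U=\{u\}$. Otherwise, let $U$ be a uniformly random set of $D$ neighbors of $u$.

If a repair $S$ contains $u$, then $\mathbb P(U=\{u\})\ge e^{-\Delta}$. If it does not, then at most $D$ neighbors of $u$ lie outside $S$, so
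$$
\mathbb P(U\subseteq S,\ |U|=D)\ge\frac1D\Big(1-\frac D{D^2-D}\Big)^D\ge e^{-\Delta D}.
$$
By Lemma 2 and induction on the number of edges, it suffices to cover graphs of maximum degree at most $D^2$.

*Step 2: The cover.* Let $V_+$ be the set of vertices of degree greater than $D'$. If $V_+$ is empty, take $H'=G$. Otherwise, with probability $1-1/D$, take $H'=G-V_+$. This handles every repair with $1\le|S|\le K$. Indeed, vertices outside such an $S$ have degree at most $D+K=D'$, so $V_+\subseteq S$.

For $t\ge0$, define
$$
h(t)=1-e^{-\gamma t}+e^{-(1+\gamma)t},\qquad z(t)=\frac{e^{-(1+\gamma)t}}{h(t)}\in(0,1].
$$
Then $e^{-\varphi(\gamma)}\le h\le1$, the function $z$ decays exponentially, and $\log z$ is Lipschitz. Fix a constant $\xi>0$ such that $z(t')/z(t)\le\sqrt{\gamma_1/\gamma}$ whenever $|t-t'|\le\xi$.

With the remaining probability $1/D$, generate $H'$ as follows.

1. For $v\in V_+$, draw independent weights with $\mathbb P(y_v=j\xi)=(1-D^{-3})D^{-3j}$ for $j=0,1,\dots$.
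2. For each vertex $u$, let $Y_u=\sum_{v\in N(u)\cap V_+}y_v$. Independently retain $u$ with probability $e^{-\gamma Y_u}$, and isolate it otherwise.
3. Simultaneously isolate all vertices whose degree still exceeds $D'$.

Fix a repair $S$ of size $s>K$. Every vertex of $V_+$ belongs to $S$ or has a neighbor in $S$, so $|V_+|\le(D^2+1)s$.

*Step 3: A good choice of weights.* Among vectors $y$ supported on $V_+\setminus S$ with entries in $\{0,\xi,2\xi,\dots\}$, choose one that minimizes
$$
\sqrt{\gamma\gamma_1}\,D\|y\|_1-\sum_{u\in S}\int_0^{Y_u}z(t)\,dt .
$$
A minimizer exists because $z$ is integrable. Let $\mu_v=\sum_{u\in N(v)\cap S}z(Y_u)$.

Increasing $y_v$ by $\xi$ cannot lower the objective, so $\sqrt{\gamma\gamma_1}D\ge\sqrt{\gamma/\gamma_1}\,\mu_v$. If $y_v>0$, decreasing it by $\xi$ cannot lower the objective either, so $\sqrt{\gamma_1/\gamma}\,\mu_v\ge\sqrt{\gamma\gamma_1}D$. Thus
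$$
\mu_v\le\gamma_1D\quad\text{for }v\in V_+\setminus S,\qquad\mu_v\ge\gamma D\quad\text{whenever }y_v>0. \tag{1}
$$
It follows that
$$
m:=\sum_{u\in S}Y_uz(Y_u)=\sum_vy_v\mu_v\ge\gamma D\|y\|_1. \tag{2}
$$
Since $tz(t)$ is bounded, we have $m=O(s)$, and hence $\|y\|_1=O(s/D)$. The cover enters its second branch and draws exactly this $y$ with probability at least
$$
\frac1D(1-D^{-3})^{|V_+|}D^{-3\|y\|_1/\xi}=e^{-o(s)}. \tag{3}
$$
Condition on this outcome.

*Step 4: Vertices outside $S$.* Each vertex in the support of $y$ lies outside $S$, so it has at most $D$ neighbors outside $S$. By (2), all vertices outside $S$ are retained with probability
$$
\exp\Big(-\gamma\sum_{u\notin S}Y_u\Big)\ge e^{-\gamma D\|y\|_1}\ge e^{-m}. \tag{4}
$$

*Step 5: Vertices in $S$.* Let $\mathcal E$ be the event that every $v\in V_+\setminus S$ has at most $K$ retained neighbors in $S$. Let $\mathbb Q$ be the law under which each $u\in S$ is instead retained independently with probability $z(Y_u)$. The definitions of $h$ and $z$ give
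$$
\frac{d\mathbb P}{d\mathbb Q}=e^X\prod_{u\in S}h(Y_u)\ge e^{X-\varphi(\gamma)s},\qquad X:=\sum_{u\in S}Y_u\mathbf 1\{u\text{ is retained}\}.
$$
Since $K/D\to\gamma_0>\gamma_1$, inequality (1) and a Chernoff bound show that each constraint in $\mathcal E$ fails under $\mathbb Q$ with probability $e^{-\Omega(D)}$. By (F2),
$$\mathbb Q(\mathcal E)\ge(1-e^{-\Omega(D)})^{|V_+|}=e^{-o(s)}.$$
Moreover, $\mathbb E_{\mathbb Q}X=m$, and $t^2z(t)$ is bounded. So (F5) gives $\mathbb Q(X\le m-\tau s)\le e^{-\Omega(s)}$. As $s>K\to\infty$, this is at most $\mathbb Q(\mathcal E)/2$ for large $D$. Hence
$$
\mathbb P(\mathcal E)\ge\exp\big(m-\tau s-\varphi(\gamma)s-o(s)\big). \tag{5}
$$

The events in (4) and (5) are independent given $y$. When both occur, every vertex outside $S$ is retained and has at most $D'$ retained neighbors. Only vertices of $S$ are then isolated, so $H'$ fits $S$. The terms involving $m$ cancel in the product of (3), (4) and (5), and we obtain
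$$\mathbb P(H'\text{ fits }S)\ge e^{-(\varphi(\gamma)+\tau+o(1))s}\ge e^{-\Delta s}.\qquad∎$$

### B.4 Proofs of Lemma 1 and Corollary 1

Choose a smallest $S$ with $H-S=H'-S$, and give its vertices independent uniform times in $[0,1]$. Start from $H$. Remove each edge of $H\setminus H'$ at the earliest time of its endpoints in $S$. Insert each edge of $H'\setminus H$ at the latest time of its endpoints in $S$.

This gives $|S|$ rewirings, all within $H\cup H'$, so degrees never exceed $2D'$. The edges at a vertex of $S$ lie in $H$ before its time and in $H'$ afterwards. Its degree is therefore always at most $D'$.

Now let $u\notin S$ have $a$ edges in $H\setminus H'$, $b$ edges in $H'\setminus H$, and $c$ common edges. Its degree at time $t$ is $c+a(1-F_1(t))+bF_2(t)$, where $F_1$ and $F_2$ are empirical distribution functions. Also, $c+a(1-t)+bt\le D'$. By (F4) with $x=\sqrt{D'\log(7D')}$, this degree ever exceeds $D'+2x$ with probability at most $4/(49D'^2)$.

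Each of these events shares times with at most $4D'^2$ of them. Since $16e/49<1$, (F3) proves Lemma 1.

For Corollary 1, let $D'$ be the largest integer for which the bound in Lemma 1 is at most $2D$. Then $D'\ge D$ and $D'/D\to2$. Applying the privacy inequality along the paths of Lemma 1 shows that the algorithm is $\epsilon$-private on $\mathcal G_{n,D'}$. Take $\Delta_D=\kappa(D,D')$, and apply Theorems 1 and 2(c) with $\varphi(1)=\log(4/3)$. ∎

## Append C: Proof of Theorem 3

On an input in $\mathcal G_{n,D}$, the algorithm runs $\mathcal A$ on the unchanged graph with probability at least $(1-\lambda)^{n+1}\ge1-\eta$. It is therefore an $\eta$-extension.

For privacy, let $G$ and $G'$ differ only at $v$, and let $E$ be an event not containing $\perp$. Condition on passing the first step and on $U\setminus\{v\}$. Put
$$H_0=G-(U\cup\{v\})=G'-(U\cup\{v\}).$$
If $H_0\notin\mathcal G_{n,D}$, both inputs lead to $\perp$. Suppose instead that $H_0\in\mathcal G_{n,D}$.

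On input $G$, the algorithm either abstains or runs $\mathcal A$ on a graph $H\in\mathcal G_{n,D}$ with $H-\{v\}=H_0$. So $E$ has conditional probability at most $e^\epsilon\mathcal A_{H_0}(E)+\delta$. On input $G'$, the outcome $v\in U$ alone contributes $\lambda\mathcal A_{H_0}(E)$. Averaging gives
$$
\mathcal B_G(E)\le\frac{e^\epsilon}\lambda\mathcal B_{G'}(E)+\delta,
$$
where $\mathcal B$ denotes Algorithm 1. Finally, $\mathcal B_G(\perp)\le1\le\mathcal B_{G'}(\perp)/\lambda$. Adding the two inequalities handles events that contain $\perp$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 4

The idea is to let each repaired vertex carry a message with about $e^\epsilon$ possible values. An algorithm on bounded-degree graphs can recover both the repair and the messages, but an extension cannot.

*Step 1: Dual weights.* Put $\alpha=(1-\eta)/4$. Some graph $G_0$ has no $\Delta$-cover. The minimum total mass needed to satisfy the constraints in Definition 3 then exceeds 1. By linear programming duality, there are weights $\nu_S\ge0$ on the repairs of $G_0$ such that
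$$
\sum_{S:\,H'\text{ fits }S}\nu_S\le1\quad\text{for all }H'\text{ of degree at most }D',\qquad\Sigma:=\sum_S\nu_Se^{-\Delta|S|}>1. \tag{6}
$$
Taking disjoint copies of $G_0$, with product weights, preserves the first inequality and raises $\Sigma$ to a power. We may therefore assume $\Sigma>4/\alpha^2$.

Let $G_0$ have vertex set $V_0$, of size $N$. From now on, consider only repairs with $\nu_S>0$. They are nonempty, and they satisfy $\nu_S\le1$.

*Step 2: Messages.* Fix $C>1$ with $\big(\frac{C-1}{C+1}\big)^N\ge\frac12$, and set
$$
M_S=\Big\lceil\frac{(1+C)^{|S|}}{\alpha\nu_S}\Big\rceil\le\frac{2(1+C)^{|S|}}{\alpha\nu_S}.
$$
None of these quantities depends on $\epsilon$ or $n$. For large $\epsilon$, there is an integer $Q\in[(C-1)e^\epsilon,Ce^\epsilon]$ divisible by every $M_S$.

Let $G\in\mathcal G_n$ be $G_0$ together with isolated vertices. Assign to each $v\in V_0$ its own pool $P_v$ of $\lfloor n/N\rfloor-1$ of these additional vertices. If $C_0$ is large, then $\binom{|P_v|}D\ge Ce^{-C_0}n^D\ge Q$. We can therefore encode the elements of $[Q]$ by distinct $D$-subsets of $P_v$.

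A *codeword* is a pair $(S,x)$ with $x\in[Q]^S$ and $\sum_vx_v\equiv0\pmod{M_S}$. Form $H_{S,x}$ from $G-S$ by joining each $v\in S$ to the subset that encodes $x_v$. These graphs are distinct, they lie in $\mathcal G_{n,D}$, and $\operatorname{dist}(G,H_{S,x})\le|S|$.

*Step 3: The algorithm.* Fix $H'\in\mathcal G_{n,D'}$. For a codeword $(S,x)$, let $J$ be the set of $v\in S$ whose $H'$-neighbors in $P_v$ are not exactly the encoding of $x_v$. Say that $H'$ fits $S$ if its restriction to $V_0$ does. Then
$$
\operatorname{dist}(H',H_{S,x})\ge|J|+\mathbf 1\{H'\text{ does not fit }S\}.
$$
Indeed, the two graphs differ on a pair between $v$ and $P_v$ for each $v\in J$. If $H'$ does not fit $S$, they also differ on a pair inside $V_0\setminus S$. All these pairs are disjoint.

We now bound $\sum_{(S,x)}e^{-\epsilon\operatorname{dist}(H',H_{S,x})}$. Each $S$ has at most one codeword with $J=\emptyset$, and at most one codeword overall is at distance zero. These terms contribute at most $1+2^Ne^{-\epsilon}$.

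For given $S$ and nonempty $J$, the vector $x$ is determined outside $J$, so there are at most $Q^{|J|}/M_S$ codewords. By (6), the remaining terms contribute at most
$$
\sum_S\frac{(1+C)^{|S|}}{M_S}\big(\mathbf 1\{H'\text{ fits }S\}+e^{-\epsilon}\big)\le\alpha(1+2^Ne^{-\epsilon}).
$$
The total is at most $1+2\alpha$ for large $\epsilon$. Define
$$
\mathcal A_{H'}(S,x)=(1-3\alpha)e^{-\epsilon\operatorname{dist}(H',H_{S,x})},
$$
and put the remaining mass on a default symbol. That mass lies in $[\alpha,1]$. Hence $\mathcal A$ is $\epsilon$-private on $\mathcal G_{n,D'}$ once $e^{-\epsilon}\le\alpha$.

*Step 4: Packing.* An $\eta$-extension outputs $(S,x)$ on input $H_{S,x}$ with probability at least $1-3\alpha-\eta=\alpha$. Suppose it is $(\epsilon+\Delta)$-node DP. Summing its output probabilities on input $G$ gives
$$
1\ge\alpha\sum_S\frac{Q^{|S|}}{M_S}e^{-(\epsilon+\Delta)|S|}\ge\frac{\alpha^2}2\Big(\frac{C-1}{C+1}\Big)^N\Sigma>1,
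$$
a contradiction. ∎

### D.2 Proof of Proposition 2

We may take $n=D+2$, since the algorithm can ignore any further vertices. Let $G$ be complete, and let $H_j=G-\{j\}$.

We first show that each $H\in\mathcal G_{n,D}$ is within distance 1 of at most two of the graphs $H_j$. Suppose $H-\{v\}=H_j-\{v\}$. Every vertex outside $\{j,v\}$ then has degree at least $D-1\ge2$ in $H$. The vertex $j$ has degree at most 1. This is immediate if $v\ne j$, and if $v=j$, all other vertices already have degree $D$ without $j$. So every index $j'$ with $\operatorname{dist}(H,H_{j'})\le1$ has degree at most 1 in $H$, and it must belong to $\{j,v\}$.

Put $\epsilon_0=\epsilon-\log2$, and let $\mathcal A_H(j)$ be proportional to $\exp(\epsilon_0\min\{2,\operatorname{dist}(H,H_j)\})$. The normalizing constant lies between $De^{2\epsilon_0}$ and $(D+2)e^{2\epsilon_0}$. Hence $\mathcal A$ is $\epsilon$-private on $\mathcal G_{n,D}$, and $\mathcal A_{H_j}(j)\le4e^{-2\epsilon}/D$.

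Since $\operatorname{dist}(G,H_j)=1$, an extension $\mathcal B$ satisfies
$$\mathcal B_G(j)\le e^{\epsilon'}(4e^{-2\epsilon}/D+\eta),\qquad\mathcal B_G(\perp)\le e^{\epsilon'}\eta.$$
Summing over all outputs, and using $4(D+2)/D\le7$, proves the claim. ∎

### D.3 Proof of Theorem 5

Call a positive function $f$ on $\mathcal G_{n,D'}$ *admissible* if $\log f$ is $\epsilon$-Lipschitz for the node distance. We first show that multiple calls do not help. For a measure $W$, write $W(f)=\int f\,dW$.

**Lemma 3.** *If a black-box conversion achieves $\epsilon'$, there are measures $W_G$ on $\mathcal G_{n,D'}$, each of mass at most 1, such that every admissible $f$ satisfies*
$$
W_G(f)\le e^{\epsilon'\operatorname{dist}(G,G')}W_{G'}(f)\quad(G,G'\in\mathcal G_n),\qquad W_H(f)\ge\tfrac12f(H)\quad(H\in\mathcal G_{n,D}). \tag{7}
$$

*Proof.* Let $M=L^3$. Consider an ideal run on input $G$, in which all calls receive independent uniform answers from $[M]$. Let $W_G^L(H')$ be the probability that the answers are distinct and that the output equals the answer to a call at $H'$. Let $(W_G)_G$ be a subsequential limit as $L\to\infty$.

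Fix an admissible $f\le1/2$. A bit $b$ with mean $f(H')$ is $\epsilon$-private on $\mathcal G_{n,D'}$. To check this for the outcome $b=0$, note that $f(H'')\le e^tf(H')$, with $t\ge0$, implies
$$f(H'')-f(H')\le(e^t-1)/2\le(e^t-1)(1-f(H'')).$$
Choose independent uniformly random maps $\pi_0,\pi_1:[L]\to[M]$. Let $\mathcal A$ output $\pi_b(i)$, where $i$ is uniform in $[L]$. For every choice of the maps, $\mathcal A$ is private by post-processing. Let $E$ be the image of $\pi_1$.

Now average over the maps. With probability $1-o(1)$, the indices $i$ in the calls are distinct. The answers can therefore be coupled with those of the ideal run, in which they reveal nothing about the bits. The output equals an unrevealed value of $\pi_1$ with probability at most $L/M$. Hence the output lies in $E$ with probability $W_G^L(f)+o(1)$.

Averaging the privacy inequality for $E$ over the maps, and passing to the limit, gives the first part of (7). It extends to all admissible $f$ by scaling.

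Accuracy gives $W_H(f)\ge f(H)-1/4$ for admissible $f\le1/2$ in the same way. Taking $f=\frac12e^{-\epsilon\operatorname{dist}(\cdot,H)}$ yields $W_H(e^{-\epsilon\operatorname{dist}(\cdot,H)})\ge1/2$. Every admissible $f$ is at least $f(H)e^{-\epsilon\operatorname{dist}(\cdot,H)}$, so the second part follows. ∎

We next need a graph with many different repairs. We include the construction of [9, 10] for completeness.

**Lemma 4.** *For some $c=c(\zeta)>0$ and all large $n$, there is a bipartite graph $\Gamma$ with $N\le n^{\zeta/4}$ vertices on each side whose edges are partitioned into $m\ge n^{2c/\log\log n}$ induced matchings of a common size $r\ge(1-\zeta)N/2$.*

*Proof.* Let $q=\lceil2/\zeta\rceil$. A random word in $[q]^\ell$ agrees with a fixed word in more than $\zeta\ell$ positions with probability at most $e^{-\zeta^2\ell/2}$. Greedy selection and one-hot encoding therefore give $m\ge e^{\zeta^2\ell/2}$ vectors $u_k\in\{0,1\}^{q\ell}$ with
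$$\langle u_k,u_k\rangle=\ell,\qquad0\le\langle u_j,u_k\rangle\le\lfloor\zeta\ell\rfloor\quad(j\ne k).$$
Let both sides of $\Gamma$ be copies of $\mathbb Z_{2\ell}^{q\ell}$. The $k$th matching joins $x$ on the left to $x+u_k$ on the right whenever
$$\langle x,u_k\rangle\in\{0,\dots,\ell-1-\lfloor\zeta\ell\rfloor\}\pmod{2\ell}.$$
It has the required size. Its right endpoints have inner product with $u_k$ in $\{\ell,\dots,2\ell-1\}$.

If $x$ is one of its left endpoints and $j\ne k$, then $\langle x+u_j,u_k\rangle\in\{0,\dots,\ell-1\}$. So the matching is induced. Finally, take the largest $\ell$ with $N=(2\ell)^{q\ell}\le n^{\zeta/4}$, which satisfies $\ell\asymp\log n/\log\log n$. ∎

*The random instance.* Place $\Gamma$ and a vertex-disjoint matching $Z$ of size $\lfloor n/4\rfloor$ in $[n]$ by a uniformly random injection. Call the resulting graph $G$, and call the unused vertices *spare*.

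Choose one of the $m$ matchings uniformly, and denote it by $M_*$. Let $S$ be the set of vertices of $\Gamma$ not covered by $M_*$. It has size $s=2N-2r\le(1+\zeta)N$. Let $F$ be a uniformly random matching of $S$ into the spare vertices, and put
$$T=M_*\cup F,\qquad H=Z\cup T .$$
Then $H$ is a matching, so $H\in\mathcal G_{n,D}$, and $\operatorname{dist}(G,H)\le s$. The law of $(H,T)$ is invariant under vertex permutations. Hence, given $H$, the set $T$ is a uniformly random set of $r+s$ edges of $H$.

Define
$$
g(H')=e^{-\epsilon|Z\setminus H'|},\qquad f_1(H')=g(H')e^{-\epsilon|F\setminus H'|},\qquad f_2(H')=g(H')e^{\epsilon|T\setminus H'|}.
$$
These functions are admissible, because each vertex meets at most one edge of $H$.

*Step 1: The measure $W_G$ has substantial mass.* Condition on the placement. Since $f_1(H)=1$, inequality (7) gives $W_G(f_1)\ge\frac12e^{-\epsilon's}$.

Fix $H'\in\mathcal G_{n,D'}$. Each edge of $F$, given the earlier ones, lies in $H'$ with probability at most $4D'/n$. Since $sD'e^\epsilon/n\to0$,
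$$
\mathbb E\,e^{-\epsilon|F\setminus H'|}\le e^{-\epsilon s}\Big(1+\frac{4D'e^\epsilon}n\Big)^s\le2e^{-\epsilon s}.
$$
Averaging over $(M_*,F)$ therefore gives
$$
W_G(g)\ge\tfrac14e^{-(\epsilon'-\epsilon)s}. \tag{8}
$$

*Step 2: Every bounded-degree graph misses most of $T$ on average.* A graph $H'\in\mathcal G_{n,D'}$ contains at most $ND'$ edges of $\Gamma$. Still conditioning on the placement, we get
$$\mathbb E|T\cap H'|\le\frac{ND'}m+\frac{4sD'}n=o(N).$$
Jensen's inequality and (8) yield
$$
\mathbb E\,W_G(f_2)\ge\tfrac14\exp\big(-(\epsilon'-\epsilon)s+\epsilon(r+s-o(N))\big). \tag{9}
$$
This bound is the same for every placement, so it also holds unconditionally.

*Step 3: The measure $W_H$ cannot locate $T$.* Now condition on $H$ alone. Fix $H'$, and let $X=H\setminus H'$. Then $f_2(H')=e^{2\epsilon|T\cap X|-\epsilon|X|}$. The fraction $p=|T|/|H|$ is $O(N/n)$, so $p(e^\epsilon+1)\le1$ for large $n$. By (F6),
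$$
\mathbb Ef_2(H')\le e^{-\epsilon|X|}\big(1+p(e^{2\epsilon}-1)\big)^{|X|}\le1 .
$$
Thus $\mathbb E\,W_H(f_2)\le1$, and (7) gives $\mathbb E\,W_G(f_2)\le e^{\epsilon's}$.

Comparing this with (9) gives $2(\epsilon'-\epsilon)s\ge\epsilon(r-o(N))-\log4$. Since $\epsilon\ge1$ and $N\to\infty$, we conclude that
$$
\epsilon'-\epsilon\ge\Big(\frac{1-\zeta}{4(1+\zeta)}-o(1)\Big)\epsilon\ge\Big(\frac14-\zeta\Big)\epsilon .\qquad∎
$$
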